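\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\newcommand{\I}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{\bf A short proof of the rank-two theorem\\ for predictors with a cartel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
The covariance matrix of an ensemble of binary classifiers can be estimated without labels, and it carries information about their accuracies. Parisi, Strino, Nadler and Kluger showed that off the diagonal it agrees with a rank-one matrix if the classifiers err independently, and with a rank-two matrix if some of them form a cartel with a target of its own. Their theorem expresses the two eigenvalues and eigenvectors through a pair of angles, found by expanding joint probabilities and solving a nonlinear system.

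Here we give a proof that needs neither computation. One replacement rule gives every covariance. One sum of squares of complex numbers then gives the orthogonality of the eigenvectors, both angle formulas and the spectral gap. The printed statement needs three corrections, which we make and justify by examples. The replacement rule also shows that $k$ independent cartels give rank $k+1$, as those authors conjectured.

\section*{Introduction}
In crowdsourcing, forecasting and computational biology, answers are often collected from many sources before any answer can be checked. Agreement between sources is then the main evidence of their quality. Sources may also agree because they collude. This raises two questions: what does collusion do to the covariance matrix of the answers, and how does it move the leading eigenvector, by which spectral methods weigh the sources?

For the independent-error model of Dawid and Skene \cite{DS}, Parisi et al.\ \cite{PSNK} showed that the off-diagonal covariances are those of a rank-one matrix. Their Theorem~1 answers both questions for a single colluding group, or \emph{cartel}. Its proof has two stages. The first computes means and mixed moments from sensitivities and specificities, with separate expansions for honest and mixed pairs. The second posits eigenvectors with four unknown coefficients, derives four nonlinear equations, and solves them by a trigonometric substitution and two eliminations.

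We know of no other proof of this theorem. Jaffe et al.\ \cite{JNK,JFNJK} build on the rank-one formula, which they quote from \cite{PSNK}, and in \cite{JFNJK} they derive from it the covariances for several dependent groups. Ahsen et al.\ \cite{AVS} prove a rank-one formula for ranked predictions by total expectation.

Our proof rests on two observations:
\begin{enumerate}
\item Inside a covariance, a classifier can be \emph{replaced by its target}, at the cost of a constant factor. Honest, cartel and mixed pairs are thus handled together.
\item The two eigenvectors are the real and imaginary parts of \emph{one complex vector} $\mathbf z$. Their orthogonality and each of the two angle formulas all say the same thing, that $\sum_j z_j^2$ is real. No system remains to be solved.
\end{enumerate}
Both devices are classical. The first is the linearity of conditional expectation given a binary variable, which underlies the product formula for correlations in binary tree models; see \cite{DG} and \cite[\S2.3]{Z}. The second is the way the axes of a polarization ellipse are found in optics \cite[\S1.4]{BW}. The two angles come from \cite{PSNK}. Our contribution is the short proof that results, together with the corrected statement. The proofs, given in the Supplementary Information, use no result from these works.

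\section*{Problem setup}
The true label $Y$, the cartel's target $T$ and the predictions $f_1,\dots,f_M$ on a random instance are random variables with values in $\{-1,1\}$. Let $Q$ be the matrix with entries $q_{jl}=\Cov(f_j,f_l)$. For $\pm1$ variables $g$ and $Z$, with $Z$ nonconstant, the \emph{balanced accuracy} of $g$ relative to $Z$ is
\[
\pi=\tfrac12(\psi+\eta),\qquad \psi=\Pr[g=1\mid Z=1],\qquad \eta=\Pr[g=-1\mid Z=-1].
\]
The imbalances $b=\E[Y]$ and $b_c=\E[T]$ lie in $(-1,1)$, so that accuracies relative to $Y$ and $T$ are defined.

The classifiers are divided into an honest group $P$ and a cartel $C$. A classifier $j\in P$ has target $Z_j=Y$ and balanced accuracy $\pi_j$ relative to it. A classifier $j\in C$ has target $Z_j=T$ and balanced accuracy $\xi_j$ relative to it. The balanced accuracy of $T$ relative to $Y$ is $\pi_c$.

\subsection*{Assumptions}
We use only pairwise conditions:
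\begin{itemize}
\item[(i)] Given $Y$, an honest classifier is independent of each other classifier.
\item[(ii)] Given $T$, a cartel member is independent of each other cartel member, and is independent of $Y$.
\end{itemize}
Condition (i) is the one used in \cite{PSNK} for honest and mixed pairs. Condition (ii) follows by marginalizing the factorization $\Pr[f_j,f_l\mid T,Y]=\Pr[f_j\mid T]\Pr[f_l\mid T]$ assumed there for the cartel.

\section*{Replacing a classifier by its target}
All the probability we need is contained in the following rule.

\begin{lemma}\label{lem:rule}
Let $g$ have balanced accuracy $\pi$ relative to $Z$, and let $W$ be a bounded random variable that is independent of $g$ given $Z$. Then
\[
\Cov(g,W)=(2\pi-1)\Cov(Z,W).
\]
\end{lemma}

The choice $W=Z$ is always allowed. For two distinct honest classifiers, two applications of the rule therefore give
\[
q_{jl}=(2\pi_j-1)\Cov(Y,f_l)=(2\pi_j-1)(2\pi_l-1)(1-b^2).
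\]
This is the rank-one formula on which the ranking method of \cite{PSNK} is based.

\section*{The spectrum in the presence of a cartel}
Define
\[
v_j=\begin{cases}(2\pi_j-1)\sqrt{1-b^2}& j\in P\\[2pt] (2\xi_j-1)\sqrt{1-b_c^2}& j\in C,\end{cases}
\qquad
\lambda_P=\sum_{j\in P}v_j^2,\qquad \lambda_C=\sum_{j\in C}v_j^2,
\]
and let $k_1=\Corr(Y,T)$.

\begin{lemma}\label{lem:cov}
For $j\ne l$,
\[
q_{jl}=\begin{cases}v_jv_l& j,l\text{ in the same group}\\ k_1v_jv_l&\text{otherwise.}\end{cases}
\]
Moreover, $k_1=(2\pi_c-1)\sqrt{(1-b^2)/(1-b_c^2)}$.
\end{lemma}

If $\lambda_P\lambda_C=0$ or $k_1=\pm1$, these are the entries of a matrix of rank at most one. The theorem covers every other case. In it, an equation $\tan\theta=N/D$ means $D\sin\theta=N\cos\theta$, so that zero denominators are allowed and a solution $\theta$ always exists.

\begin{theorem}[Theorem 1 of \cite{PSNK}, corrected]\label{thm:main}
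Suppose that $\lambda_P,\lambda_C>0$ and $|k_1|<1$. Put $k_2=\lambda_C/\lambda_P$, let $\alpha$ be any solution of
\begin{equation}\label{eq:alpha}
\tan2\alpha=\frac{2k_1k_2\sqrt{1-k_1^2}}{k_2(1-2k_1^2)-1},
\end{equation}
and let $\beta=\arcsin(k_1)-\alpha$. Then
\begin{equation}\label{eq:beta}
\tan2\beta=\frac{2k_1\sqrt{1-k_1^2}}{1-k_2-2k_1^2},
\end{equation}
and $Q$ agrees off the diagonal with a symmetric matrix $R$ of rank two. The nonzero eigenvalues of $R$ are
\[
\lambda_1=\lambda_P\cos^2\alpha+\lambda_C\sin^2\beta,\qquad
\lambda_2=\lambda_P\sin^2\alpha+\lambda_C\cos^2\beta,
\]
with orthogonal eigenvectors
\[
e_{1j}=\begin{cases}v_j\cos\alpha& j\in P\\ v_j\sin\beta& j\in C,\end{cases}
\qquad
e_{2j}=\begin{cases}v_j\sin\alpha& j\in P\\ v_j\cos\beta& j\in C.\end{cases}
\]
Furthermore, $(\lambda_1-\lambda_2)^2=(\lambda_P-\lambda_C)^2+4k_1^2\lambda_P\lambda_C$.
\end{theorem}

When $b_c=\pm b$, the quantities $k_1=2\pi_c-1$, $k_2$, $\lambda_P$ and $\lambda_C$ are exactly those of \cite{PSNK}. So are the expressions for the eigenvalues and, up to the common factor $\sqrt{1-b^2}$, for the eigenvectors. Besides making nondegeneracy explicit and adding the gap formula, we have changed the statement in the arXiv version of \cite{PSNK} in three ways.
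\begin{itemize}
\item[(a)] The target has its own imbalance $b_c$, as in \cite{JFNJK}. The printed formulas use $1-b^2$ as the variance of both $Y$ and $T$.
\item[(b)] The numerator in \eqref{eq:alpha} is printed as $k_1k_2$. The factor $2\sqrt{1-k_1^2}$ is lost in the last substitution of the original derivation of $\alpha$.
\item[(c)] The two arctangents cannot always both take their principal values. We link them by $\sin(\alpha+\beta)=k_1$, a relation that appears in the original proof but not in its statement.
\end{itemize}

Parisi et al.\ also conjectured that $k$ independent cartels lead to rank $k+1$, without defining independence of cartels. We take its meaning from the model of \cite{JFNJK}: condition (i) holds, each cartel satisfies (ii) with its own nonconstant target, and any two members of different cartels are independent given $Y$. Call a classifier \emph{informative} if its balanced accuracy relative to its own target is not $1/2$.

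\begin{theorem}\label{thm:many}
Consider an honest group and $k$ independent cartels, none of whose targets is almost surely equal to $Y$ or to $-Y$. If every group has an informative member, then $Q$ agrees off the diagonal with a matrix of rank $k+1$. If every group has at least two, then no choice of diagonal gives a smaller rank.
\end{theorem}

\section*{Application to two small ensembles}
The following examples show that (a), (b) and (c) are all needed. In both, $b=0$, every honest classifier equals $Y$ and every cartel member equals $T$. Conditions (i) and (ii) then hold trivially.

\emph{The imbalance.} Take $|P|=3$, $|C|=2$, and $T$ independent of $Y$ with $b_c=1/2$. The printed formulas give $\alpha=\beta=0$ and the eigenpairs $3,\ (1,1,1,0,0)$ and $2,\ (0,0,0,1,1)$. They thus assign covariance $1$ to the two cartel members. The true value is $1-b_c^2=3/4$.

\emph{The angles.} Take $|P|=|C|=2$, and obtain $T$ by flipping $Y$ independently with probability $1/4$. Then $b_c=0$, $k_1=1/2$ and $k_2=1$. The printed formulas give $\tan2\alpha=-1$ and $\tan2\beta=-\sqrt3$. On every branch, both
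\[
\mathbf e_1^T\mathbf e_2=\sin2\alpha+\sin2\beta
\qquad\text{and}\qquad
\lambda_1-\lambda_2=2(\cos2\alpha-\cos2\beta)
\]
are then nonzero, which is impossible for a symmetric matrix.

With the numerator corrected, principal values give $\alpha=\beta=-30^\circ$ and $\lambda_1=\lambda_2=2$. The matrix would be twice the orthogonal projection onto the span of $(1,1,0,0)$ and $(0,0,1,1)$. Its mixed entries would vanish, whereas the mixed covariances are $1/2$. Theorem~\ref{thm:main} pairs $\alpha=-30^\circ$ with $\beta=60^\circ$. This gives the correct eigenvalues $3$ and $1$, with eigenvectors proportional to $(1,1,1,1)$ and $(-1,-1,1,1)$.

\section*{Summary and Discussion}
Off the diagonal, the covariance matrix of the classifiers is that of their targets, rescaled by the factors $2\pi_j-1$ and $2\xi_j-1$. With one cartel there are two targets, so each classifier can be represented by a complex number. Diagonalizing the matrix amounts to rotating these numbers until the sum of their squares is real. With several cartels the covariances are equally simple, but this rotation is special to the plane, and Theorem~\ref{thm:many} gives only the rank. Like the original theorem, all our statements concern the population covariance.

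\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{\Alph{section}}
\begin{center}{\Large\bf Supplementary Information}\end{center}

\section{Covariance by replacement}
\emph{Proof of Lemma~\ref{lem:rule}.}
The conditional mean $\E[g\mid Z]$ is $2\psi-1$ at $Z=1$ and $1-2\eta$ at $Z=-1$. Hence, by conditional independence,
\[
\E[g\mid Z,W]=\E[g\mid Z]=(2\pi-1)Z+(\psi-\eta).
\]
Take the covariance of both ends with $W$. \hfill$\Box$

\medskip\noindent
\emph{Proof of Lemma~\ref{lem:cov}.}
If the pair is mixed, name it so that $j\in P$. Then in every case $f_j$ is independent of $f_l$ given $Z_j$. Also $f_l$ is independent of $Z_j$ given $Z_l$, trivially within a group and by (ii) for a mixed pair. So Lemma~\ref{lem:rule} replaces first $f_j$ by $Z_j$ and then $f_l$ by $Z_l$, which gives $q_{jl}=v_jv_l\Corr(Z_j,Z_l)$. The same lemma gives $\Cov(T,Y)=(2\pi_c-1)(1-b^2)$, and hence the formula for $k_1$. \hfill$\Box$

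\section{Eigenvectors from one complex sum}
\emph{Proof of Theorem~\ref{thm:main}.}
Put $\delta=\alpha+\beta=\arcsin k_1$, $R=\mathbf e_1\mathbf e_1^T+\mathbf e_2\mathbf e_2^T$ and $\mathbf z=\mathbf e_1+\I\mathbf e_2$, so that
\[
z_j=v_j\e^{\I\alpha}\quad(j\in P),\qquad z_j=\I v_j\e^{-\I\beta}\quad(j\in C).
\]
The entry $R_{jl}=\operatorname{Re}(z_j\bar z_l)$ is $v_jv_l$ within a group and $v_jv_l\sin\delta=k_1v_jv_l$ across groups. By Lemma~\ref{lem:cov}, $R$ agrees with $Q$ off the diagonal.

By definition $\|\mathbf e_1\|^2=\lambda_1$ and $\|\mathbf e_2\|^2=\lambda_2$. Thus the sum $\sum_jz_j^2=\lambda_P\e^{2\I\alpha}-\lambda_C\e^{-2\I\beta}$ can be written in three ways:
\begin{equation}\label{eq:sum}
\lambda_1-\lambda_2+2\I\,\mathbf e_1^T\mathbf e_2
\;=\;\lambda_P\,\e^{2\I\alpha}\bigl(1-k_2\e^{-2\I\delta}\bigr)
\;=\;\lambda_P\,\e^{-2\I\beta}\bigl(\e^{2\I\delta}-k_2\bigr).
\end{equation}
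Since $\e^{2\I\delta}=1-2k_1^2+2\I k_1\sqrt{1-k_1^2}$, Eq.~\eqref{eq:alpha} says exactly that the middle expression is real. So the right one is real, which is Eq.~\eqref{eq:beta}, and the left one is real, which is $\mathbf e_1^T\mathbf e_2=0$. Therefore $R\mathbf e_1=\lambda_1\mathbf e_1$ and $R\mathbf e_2=\lambda_2\mathbf e_2$.

If either vector were zero, then $\cos\delta=\cos\alpha\cos\beta-\sin\alpha\sin\beta$ would vanish, contrary to $|k_1|<1$. So $R$ has rank two. The gap formula is the squared modulus of \eqref{eq:sum}. \hfill$\Box$

\medskip\noindent
{\bf Remark:} Eq.~\eqref{eq:sum} also identifies the leading eigenvector. If $2\alpha$ is an argument of $1-k_2\e^{2\I\delta}$, the middle expression is nonnegative, and so $\lambda_1\ge\lambda_2$.

\section{Matrix rank with several cartels}
\emph{Proof of Theorem~\ref{thm:many}.}
Number the groups $0,\dots,k$, with targets $T_0=Y,T_1,\dots,T_k$, and let $\kappa_s=\Corr(Y,T_s)$. Then $\kappa_0=1$ and $|\kappa_s|<1$ for $s\ge1$. Define $v_j$ as before, using the target of classifier $j$.

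For distinct $j,l$ in one group, $q_{jl}=v_jv_l$ as in Lemma~\ref{lem:cov}. Now let $j$ and $l$ lie in different groups $s$ and $t$. Lemma~\ref{lem:rule}, applied first with $Z=Y$ and then with $Z=T_s$ and $Z=T_t$, gives
\[
q_{jl}=\frac{\Cov(f_j,Y)\Cov(f_l,Y)}{1-b^2}=v_jv_l\,\kappa_s\kappa_t.
\]
This is the block structure found in \cite[Lemma 1]{JFNJK}. It shows that $Q$ agrees off the diagonal with $VKV^T$, where column $s$ of $V$ equals $\mathbf v$ on group $s$ and zero elsewhere, and
\[
K=\boldsymbol\kappa\boldsymbol\kappa^T+\operatorname{diag}(0,\,1-\kappa_1^2,\,\dots,\,1-\kappa_k^2).
\]
The form $\mathbf x^TK\mathbf x=(\boldsymbol\kappa^T\mathbf x)^2+\sum_{s\ge1}(1-\kappa_s^2)x_s^2$ vanishes only at $\mathbf x=0$, so $K$ is positive definite. The $k+1$ columns of $V$ are nonzero and have disjoint supports. Hence $VKV^T$ has rank $k+1$.

For the last claim we use disjoint sets of rows and columns, a standard device in factor analysis \cite{AR}. Choose distinct informative members $j_s,l_s$ of each group $s$. The submatrix
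\[
(q_{j_sl_t})_{s,t=0}^k=\operatorname{diag}(v_{j_s})\,K\,\operatorname{diag}(v_{l_t})
\]
is invertible and contains no diagonal entry of $Q$. Every choice of diagonal therefore gives rank at least $k+1$. \hfill$\Box$

\end{document}
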